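# A SHORT PROOF OF THE RATE ESTIMATE FOR SIMULTANEOUS GREEDY APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leviatan and Temlyakov estimated the rate of convergence of weak greedy algorithms that expand $N$ elements of a real Hilbert space along one common sequence from a dictionary $\mathcal D$. The elements are assumed to lie in the closed convex hull of $\pm\mathcal D$. We give a short, self-contained proof of their estimate, with the same exponent and a smaller constant. The nonlinear recurrence solved in earlier proofs is replaced by a telescoping sum, and no auxiliary space or dictionary is needed. The same argument gives their estimate for weakness sequences whose mean squares over consecutive blocks of a fixed length are bounded below, and it removes an arbitrarily small loss from the exponent there.

## 1. Introduction

A greedy algorithm approximates an element of a Hilbert space by selecting terms from a given system one at a time. The system may be redundant, and each selection depends on the current residual. Background on this kind of nonlinear approximation can be found in [1] and [10]. Our subject is the simultaneous problem, in which one selection has to serve several elements, and our aim is to simplify the proof of its basic error estimate.

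Throughout, $H$ is a real Hilbert space and $\mathcal D$ is a dictionary, that is, a set of unit vectors whose span is dense in $H$. We write $A_1(\mathcal D)$ for the closed convex hull of $\{\pm g:g\in\mathcal D\}$ and put
$$\|h\|_{\mathcal D}:=\sup_{g\in\mathcal D}|\langle h,g\rangle|.$$
By convexity and continuity,
$$\|f\|\le1\quad\text{and}\quad|\langle h,f\rangle|\le\|h\|_{\mathcal D},\qquad f\in A_1(\mathcal D),\quad h\in H.\tag{1.1}$$
A weakness sequence is any sequence $\tau=\{t_k\}_{k=1}^\infty$ in $[0,1]$.

**Weak Greedy Algorithm (WGA).** *Start from $f_0:=f$. Step $k\ge1$ has two parts.*

1. *Select $\varphi_k\in\mathcal D$ with $|\langle f_{k-1},\varphi_k\rangle|\ge t_k\|f_{k-1}\|_{\mathcal D}$.*
2. *Put $f_k:=f_{k-1}-\langle f_{k-1},\varphi_k\rangle\varphi_k$.*

The following estimate is due to Temlyakov [9]. It extends the bound $m^{-1/6}$ that DeVore and Temlyakov [2] found for $t_k\equiv1$.

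**Theorem 1.1** ([9]). *If $\tau$ is nonincreasing and $f\in A_1(\mathcal D)$, then the residuals of the WGA satisfy*
$$\|f_m\|^2\le\Big(1+\sum_{k=1}^mt_k^2\Big)^{-\frac{t_m}{2+t_m}}.$$

For $N$ elements, Lutoborski and Temlyakov [5] introduced the Vector Weak Greedy Algorithm (VWGA). Leviatan and Temlyakov [4] added two Simultaneous Weak Greedy Algorithms (SWGA1 and SWGA2). The three algorithms can be described together.

**Simultaneous algorithms.** *Start from $f_0^i:=f^i$, $i=1,\dots,N$. Step $k\ge1$ has two parts.*

1. *Select $\varphi_k\in\mathcal D$ so that the numbers $c_k^i:=\langle f_{k-1}^i,\varphi_k\rangle$ obey the rule of the algorithm in question:*
$$\max_i|c_k^i|\ge t_k\max_i\|f_{k-1}^i\|_{\mathcal D},\tag{VWGA}$$
$$\Big(\sum_{i=1}^N|c_k^i|^2\Big)^{1/2}\ge t_k\max_i\|f_{k-1}^i\|_{\mathcal D},\tag{SWGA1}$$
$$\Big(\sum_{i=1}^N|c_k^i|^2\Big)^{1/2}\ge t_k\sup_{g\in\mathcal D}\Big(\sum_{i=1}^N|\langle f_{k-1}^i,g\rangle|^2\Big)^{1/2}.\tag{SWGA2}$$
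2. *Put $f_k^i:=f_{k-1}^i-c_k^i\varphi_k$, $i=1,\dots,N$.*

When $t_k=1$ we assume that a selection exists. All statements below hold for every admissible sequence of selections. The first and third rules each imply the second, and for $N=1$ all three reduce to the WGA.

For the VWGA with $t_k\equiv t$, it was shown in [5] that $\sum_i\|f^i_m\|^2$ decays with exponent $t/(2N+t)$ when all $f^i\in A_1(\mathcal D)$. The main result of [4] replaces $N$ by $N^{1/2}$ in this exponent. It is Theorem 3.1 of that paper, and its special case for the VWGA with constant $\tau$ is Theorem 1.4 there.

**Theorem 1.2** ([4]). *If $\tau$ is nonincreasing and $f^1,\dots,f^N\in A_1(\mathcal D)$, then each of the VWGA, SWGA1 and SWGA2 satisfies*
$$\sum_{i=1}^N\|f_m^i\|^2\le N^2\Big(1+\frac1N\sum_{k=1}^mt_k^2\Big)^{-\frac{t_m}{2N^{1/2}+t_m}}.$$

In Section 2 we prove the following slightly stronger statement.

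**Theorem 1.3.** *Let $\tau$ be any weakness sequence, let $N,m\ge1$, and put $t:=\min_{1\le k\le m}t_k$. If $f^1,\dots,f^N\in A_1(\mathcal D)$, then each of the VWGA, SWGA1 and SWGA2 satisfies*
$$\sum_{i=1}^N\|f_m^i\|^2\le N\Big(1+\frac2{N^{1/2}}\sum_{k=1}^mt_k\Big)^{-\frac{t}{2N^{1/2}+t}}.$$

For nonincreasing $\tau$ we have $t=t_m$. Since $N\le N^2$ and $2N^{-1/2}t_k\ge N^{-1}t_k^2$, Theorem 1.3 contains Theorem 1.2. With $N=1$ it also contains Theorem 1.1.

The proof in [4] constructs a dictionary in the product space $H^N$, recognizes the algorithm as a WGA for that dictionary, and quotes Theorem 1.1. The proof of Theorem 1.1 follows [2], as do its recent versions in [11, Theorem 2.2] and [8, Theorem 2.3]. It tracks the squared error $a_k$ and a bound $b_k$ for the $A_1$-norm of the residual. One half of it shows that $a_kb_k^t$ does not increase. The other half derives a quadratic recurrence for $a_k/b_k^2$ and solves it by a separate inductive lemma.

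We keep the two sequences and the first half, all of which come from [2] and [9]. Our observation is that the recurrence and its lemma are unnecessary. The greedy condition says directly that $b_k^2$ increases at step $k$ by at least a multiple of the final error $a_m$, and one only has to add these increments. The product space is not needed either, since an average over $i$ does its work. Related summations occur in [6, Lemma 4.3], where squares of partial sums are telescoped in a study of the convergence criterion, and in [8, Theorem 4.1], which concerns orthonormal bases. We have not seen this step used to prove Theorem 1.1 or 1.2.

Theorem 1.3 is trivial if one of $t_1,\dots,t_m$ vanishes. Section 3 treats sequences that are bounded below only on average.

**Theorem 1.4.** *Let $n,N\ge1$ be integers, let $0<t\le1$, and suppose that the weakness sequence satisfies*
$$\frac1n\sum_{k=(l-1)n+1}^{ln}t_k^2\ge t^2,\qquad l=1,2,\dots.\tag{1.2}$$
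*If $f^1,\dots,f^N\in A_1(\mathcal D)$, then each of the VWGA, SWGA1 and SWGA2 satisfies*
$$\sum_{i=1}^N\|f_{ln}^i\|^2\le N\Big(1+\frac{lt}{2N^{1/2}}\Big)^{-\frac{t}{2N^{1/2}+t}},\qquad l=1,2,\dots.$$

This contains Theorems 1.2 and 3.2 of [4]. Their proof uses a second recurrence lemma and a parameter $\delta>0$, which lowers the exponent. Here the lemma of Section 2 applies unchanged, there is no $\delta$, and the bound does not depend on $n$.

We consider only upper estimates, and do not revisit the lower bound or the convergence criterion in [4]. We make no claim that the exponents are optimal. For $N=1$ and $t_k\equiv1$ a better exponent is known [7], and it is sharp [3].

## 2. Rate of convergence of the simultaneous algorithms

We begin with a lemma on numerical sequences.

**Lemma 2.1.** *Let $a_0,\dots,a_m$, $y_1,\dots,y_m$ and $\theta_1,\dots,\theta_m$ be nonnegative numbers, with $a_0\le1$, and let $b_0>0$. Suppose that for $k=1,\dots,m$,*
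$$a_k=a_{k-1}-y_k^2,\qquad b_k=b_{k-1}+y_k,\qquad y_kb_{k-1}\ge\theta_ka_{k-1}.\tag{2.1}$$
*Then, with $\theta:=\min_k\theta_k$ and $S:=1+2b_0^{-2}\sum_{k=1}^m\theta_k$, we have*
$$a_m\le S^{-\frac{\theta}{2+\theta}}.$$

*Proof.* Since $a_{k-1}\ge a_m$, we have $b_k^2-b_{k-1}^2\ge2y_kb_{k-1}\ge2\theta_ka_m$. Adding these inequalities and using $a_m\le1$, we get
$$a_mS\le(b_m/b_0)^2.\tag{2.2}$$
Next, by (2.1) and Bernoulli's inequality $1-\theta x\le(1+x)^{-\theta}$, $x\ge0$,
$$a_k\le a_{k-1}\Big(1-\theta\frac{y_k}{b_{k-1}}\Big)\le a_{k-1}\Big(\frac{b_{k-1}}{b_k}\Big)^{\theta},$$
whence
$$a_m\le(b_0/b_m)^\theta.\tag{2.3}$$
Together, (2.2) and (2.3) give $a_m^{2+\theta}S^\theta\le1$. $\square$

*Proof of Theorem 1.3.* Put
$$a_k:=\frac1N\sum_{i=1}^N\|f_k^i\|^2,\qquad y_k:=\Big(\frac1N\sum_{i=1}^N|c_k^i|^2\Big)^{1/2},\qquad b_k:=1+\sum_{j=1}^ky_j,$$
and let $r_k:=\max_i\|f_k^i\|_{\mathcal D}$. Then $a_0\le1$ by (1.1), and $a_k=a_{k-1}-y_k^2$ by the Pythagorean theorem. Since $f_k^i=f^i-\sum_{j\le k}c_j^i\varphi_j$, (1.1) also gives
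$$\|f_k^i\|^2=\langle f_k^i,f^i\rangle-\sum_{j=1}^kc_j^i\langle f_k^i,\varphi_j\rangle\le r_k\Big(1+\sum_{j=1}^k|c_j^i|\Big).\tag{2.4}$$
Averaging over $i$ and using $\frac1N\sum_i|c_j^i|\le y_j$, we obtain $a_k\le r_kb_k$. All three algorithms obey the rule (SWGA1), which reads $y_k\ge N^{-1/2}t_kr_{k-1}$. Hence
$$y_kb_{k-1}\ge N^{-1/2}t_ka_{k-1},\qquad k=1,2,\dots.\tag{2.5}$$
Lemma 2.1 with $b_0=1$ and $\theta_k=N^{-1/2}t_k$ now gives the theorem. $\square$

**Remark 2.1.** For the SWGA2, the same lemma gives an exponent independent of $N$. Let
$$\rho_k:=\sup_{g\in\mathcal D}\Big(\sum_{i=1}^N|\langle f_k^i,g\rangle|^2\Big)^{1/2}\ge r_k.$$
Summing the identity in (2.4) over $i$ and applying the Cauchy–Schwarz inequality in $i$, we get $Na_k\le\rho_k\big(N+N^{1/2}\sum_{j\le k}y_j\big)$. The rule (SWGA2) reads $N^{1/2}y_k\ge t_k\rho_{k-1}$, so
$$y_k\Big(N^{1/2}+\sum_{j<k}y_j\Big)\ge t_ka_{k-1}.$$
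Lemma 2.1 with $b_0=N^{1/2}$ and $\theta_k=t_k$ shows that, under the assumptions of Theorem 1.3, the SWGA2 satisfies
$$\sum_{i=1}^N\|f_m^i\|^2\le N\Big(1+\frac2N\sum_{k=1}^mt_k\Big)^{-\frac t{2+t}}.$$

## 3. Nonmonotone weakness sequences

As in [4], we group the steps into blocks of length $n$. It turns out that the blocks themselves satisfy the hypotheses of Lemma 2.1.

*Proof of Theorem 1.4.* We keep the notation $a_k,y_k,b_k$ from the proof of Theorem 1.3 and put $\theta:=tN^{-1/2}\le1$. Let
$$I_l:=\{(l-1)n+1,\dots,ln\},\qquad x_l:=a_{ln},\qquad z_l:=\Big(\sum_{k\in I_l}y_k^2\Big)^{1/2},$$
so that $x_0\le1$ and $x_l=x_{l-1}-z_l^2$.

For $k\in I_l$, (2.5) and the monotonicity of $\{a_k\}$ and $\{b_k\}$ give $N^{-1/2}t_kx_l\le y_kb_{ln}$. Squaring, summing over $I_l$ and using (1.2), we find $n^{1/2}\theta x_l\le z_lb_{ln}$. By the Cauchy–Schwarz inequality, $b_{ln}\le n^{1/2}(1+z_1+\dots+z_l)$. Therefore
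$$\theta x_{l-1}=\theta x_l+\theta z_l^2\le z_l(1+2z_l+z_1+\dots+z_{l-1}).\tag{3.1}$$
We claim that
$$\theta x_{l-1}\le z_l(2+z_1+\dots+z_{l-1}).\tag{3.2}$$
If $z_l\le1/2$, this follows from (3.1). If $z_l>1/2$, the right side of (3.2) exceeds $1$ and the left side does not.

By (3.2), Lemma 2.1 applies to $\{x_l\}$ and $\{z_l\}$, with initial value $b_0=2$ and all $\theta_k$ equal to $\theta$. It gives $x_l\le(1+l\theta/2)^{-\theta/(2+\theta)}$, as required. $\square$

To recover the form stated in [4], let $0<\delta<1$, $r:=(1-\delta)tN^{-1/2}$ and $\beta:=r/(2+r)$. Then $\beta$ is smaller than the exponent in Theorem 1.4, and $1+lt/(2N^{1/2})\ge(1+lt^2)/(2N^{1/2})$. Hence
$$\sum_{i=1}^N\|f_{ln}^i\|^2\le N(2N^{1/2})^\beta(1+lt^2)^{-\beta}\le N^2(3n/\delta^2)^\beta(1+lt^2)^{-\beta}.$$
This is [4, Theorem 3.2], and for $N=1$ it is [4, Theorem 1.2].

Finally, we consider the Alternating Weak Greedy Algorithm (AWGA) of [4], which attends to the $N$ elements in turn. It has a parameter $0<t\le1$ and the same update as the algorithms above. At a step $k\equiv i\pmod N$ it requires only that $|c_k^i|\ge t\|f_{k-1}^i\|_{\mathcal D}$.

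**Corollary 3.1.** *If $f^1,\dots,f^N\in A_1(\mathcal D)$, then the AWGA with parameter $0<t\le1$ satisfies*
$$\max_{1\le i\le N}\|f_{lN}^i\|^2\le\Big(1+\frac{lt}{2N^{1/2}}\Big)^{-\frac t{2N^{1/2}+t}},\qquad l=1,2,\dots.$$

*Proof.* For fixed $i$, the residuals $f_k^i$ are those of a WGA whose weakness sequence equals $t$ when $k\equiv i\pmod N$ and $0$ otherwise. This sequence satisfies (1.2) with $n=N$ and with $tN^{-1/2}$ in place of $t$. Apply Theorem 1.4 to the single element $f^i$. $\square$

For $t=1$, Corollary 3.1 implies the bound of [4, Theorem 3.5].
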